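# The Generalization Error of Confidence-Rated Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatano and Watanabe proved that InfoBoost (confidence-rated AdaBoost) fits $m$ examples of an $r$-of-$k$ function in $O(kr\log m)$ iterations, and they left its generalization error open. We show that InfoBoost does not share AdaBoost's resistance to overfitting. On noise-free examples of the majority of three variables, its error can approach 1 long after it has fitted the sample. Bounding the confidences gives only a partial cure: the best error bound independent of the number of iterations is then $(kr)^2/m$, up to logarithmic factors. For majority functions with margin $\gamma=1/k$, this is $\gamma^{-4}/m$, against $\gamma^{-2}/m$ for AdaBoost. The result also holds for GentleBoost, for the Gini and entropy criteria, and for every fixed learning rate. In all our lower bounds, the algorithm selects the exactly optimal base hypothesis in every round.

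## 1 Introduction

AdaBoost [FS97] can be run indefinitely without losing its generalization guarantee. If the target is a vote of base hypotheses with margin $\gamma$, then AdaBoost reaches margin $\Omega(\gamma)$ and keeps it. Its error on $m$ examples therefore stays $\tilde O(\gamma^{-2}/m)$ [SFBL98, Bre99], which is essentially optimal for weak-to-strong learning [LR22]. Here $\tilde O$ hides logarithmic factors.

Many later algorithms select a base hypothesis by an impurity criterion and give its two predictions separate confidences. Examples are InfoBoost [Asl00], also known as confidence-rated or Real AdaBoost [SS99], and GentleBoost [FHT00]. This design exploits hypotheses that rarely err on one side. Hatano and Warmuth [HWar04] demonstrated the benefit for disjunctions. Hatano and Watanabe [HWat04] extended it to $r$-of-$k$ functions, where InfoBoost needs $O(kr\log m)$ rounds and the bound for AdaBoost is $O(k^2\log m)$. They asked for a bound on the generalization error of InfoBoost, noting that its margins might be small.

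Consider what standard arguments give, writing $K=kr$. A consistent hypothesis built in $T$ rounds has error $\tilde O(T/m)$. If the confidences are bounded, its margin is $\Omega(1/K)$, which gives $\tilde O(K^2/m)$ for all large $T$. For majority functions the second bound is the square of AdaBoost's in its dependence on $k$, so one might expect it to be loose.

We prove that it is tight. For bounded confidences, the worst-case error grows like $T/m$ until $T$ is of order $K^2$ (Theorem 2). For the unbounded confidences used in [HWat04], no nontrivial bound independent of $T$ holds with $n=\mathrm{poly}(m)$ variables, even when $k=3$ (Theorem 3).

Schapire and Singer [SS99] already warned that large confidences may cause overfitting. The closest lower bounds we know are those of Grønlund et al. [GKL+19], who showed that margin bounds are nearly tight for some voting classifiers, and of Høgsgaard, Larsen and Ritzert [HLR23], who showed that an adversarial weak learner can cost AdaBoost a logarithmic factor. Our separation is polynomial, and the weak learner is exact minimization.

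The technical difficulty is that all variables are fixed before the sample is drawn and remain available in every round. We use one-sided hypotheses to make the greedy selection execute a prescribed program on a few examples of negligible weight. The program records which random features happen to fit those examples, and later combines these features. That last step is the overfitting attack familiar from adaptive data analysis [BH15]. Storing information about the sample in an algorithm's state is also used in lower bounds for gradient descent [SSK24].

## 2 Preliminaries

The domain is $\{-1,+1\}^n$. A variable *covers* $x$ if it equals $+1$ at $x$. An $r$-of-$k$ function is $+1$ exactly when at least $r$ of its $k$ relevant variables cover the input. We assume $r\le (k+1)/2$ and put $K=kr$. The sample consists of $m$ independent examples $(x_i,y_i)$, and $\mathrm{error}(F)$ is the probability that $yF(x)\le0$ on a fresh example.

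> Let $F_0=0$. For $t=1,2,\dots$:
>
> 1. Give example $i$ a weight proportional to $\exp(-y_iF_{t-1}(x_i))$, with total weight 1.
> 2. Each variable divides the domain into a covered and an uncovered *leaf*. Let $u$ and $v$ be the positive and negative weights in a leaf. Select a variable minimizing the sum of $\psi(u,v)$ over its two leaves. Ties are broken by any fixed order.
> 3. On each of these two leaves, set $F_t=F_{t-1}+\varphi\big(\tfrac12\ln(u/v)\big)$.
>
> **Figure 1:** Confidence-rated boosting with rule $(\psi,\varphi)$

*InfoBoost* is the rule $\psi=2\sqrt{uv}$, $\varphi(\ell)=\ell$. A leaf containing only one label receives an infinite value, and its examples then have weight 0. As in greedy covering, the first infinite value assigned to a point decides its prediction, and the algorithm stops if no weight remains. An empty leaf receives 0. We omit the constant base hypotheses, which by concavity never beat a variable.

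A rule is *bounded* if it satisfies the following two conditions.

* The criterion $\psi$ is $2\sqrt{uv}$, or $4uv/(u+v)$ (Gini), or $u+v$ times the binary entropy of $u/(u+v)$.
* The function $\varphi$ is odd and nondecreasing, and $0<\varphi(\ell)\le\ell$ for $\ell>0$. For some constants $\nu\in(0,1]$ and $A>0$, we have $\varphi(\ell)=\nu\ell+O(\ell^2)$ as $\ell\to0$, and $\varphi(\ell)=A-O(e^{-\ell})$ as $\ell\to\infty$.

This includes InfoBoost with clipped confidences and GentleBoost (Gini with $\varphi=\tanh$), each with any learning rate $\nu$. Constants in statements about a bounded rule may depend on the rule.

All three criteria are symmetric, concave and homogeneous, and they are smooth for $u,v>0$. The derivative $\partial\psi/\partial u$ is a positive, strictly decreasing function of $u/v$, equal to 1 at $u=v$. Each criterion lies between $4uv/(u+v)$ and $2\sqrt{uv}$, so

$$\frac{(u-v)^2}{2(u+v)}\ \le\ u+v-\psi(u,v)\ \le\ \frac{(u-v)^2}{u+v}.\tag{1}$$

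The following upper bound combines the convergence rate of [HWat04] with standard arguments. A proof is in the Appendix.

**Theorem 1.** For every bounded rule there is a constant $C$ with the following property. For any $r$-of-$k$ target, any distribution and $m,n\ge3$, with probability at least $1-\delta$, every $F_T$ with $T\ge CK\ln m$ is consistent with the sample and satisfies

$$\mathrm{error}(F_T)\ \le\ C\,\frac{\min\{T,K^2\}\ln n\ln m+\ln(1/\delta)}{m}.$$

## 3 Main Results

**Theorem 2.** For every bounded rule there is a constant $C$ with the following property. If $CK\le T\le K^2/C$ and $m\ge T^8$, then there are an $r$-of-$k$ function over $n\le T^2$ variables and a distribution such that, with probability at least $0.9$,

$$\mathrm{error}(F_T)\ \ge\ \frac{T}{C\,m\ln T}.$$

**Theorem 3.** Fix $\varepsilon\in(0,1/2)$. For every sufficiently large $m$, there are a 2-of-3 function over $n=m^{O_\varepsilon(1)}$ variables and a distribution such that, with probability $1-o(1)$, InfoBoost stops within $O(m/\ln m)$ rounds with a hypothesis of error at least $1-\varepsilon$.

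In the proofs, *mass* means probability under the distribution. The *share* of a set of examples with a common label is its fraction of the current weight of that label.

### 3.1 Bounded Confidences

Put $\lambda=e^{-A}$, $\theta=\sqrt\lambda$ and $\tau=1/(1+\theta)<1$. We choose $\zeta>0$ sufficiently small for the rule, and then $C$ sufficiently large. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ do not depend on $\zeta$. Define

$$L=2\Big\lfloor \frac{\zeta K}{2}\Big\rfloor,\quad L'=\Big\lfloor\frac{3+\theta}{4}L\Big\rfloor,\quad J=\lfloor\zeta T\rfloor,\quad M=\frac{2^{-17}J}{\ln J},\quad g=\sqrt{J\ln J}.$$

Then $L/\zeta\le T\le\zeta L^2$. In particular, $T/L=O(\sqrt J)=o(g)$.

**The distribution.** A very small set of positive examples, the *payload*, has two parts.

* The *passengers* have total mass $M/m$. Each carries independent fair bits $\xi_{j,b}$, for $j\in[J]$ and $b\in\{0,1\}$.
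* For each such pair $(j,b)$ there is a *memory cell* of mass $T/m$.

The remaining mass is divided equally between two grids of cells.

* The *positive grid* has $L$ rows. Half of them are *ruled*: they have $T$ cells, and the cell in column $s$ has relative mass $(1-\zeta s/T)/T$. Each other row is *blank*: it is one cell of relative mass $\theta$, belonging to no column.
* The *negative grid* has $L'$ ruled rows.

The grids have labels $+1$ and $-1$, respectively. Independently of everything else, a uniformly random set of $r$ relevant variables covers each positive example, and a uniformly random set of $r-1$ covers each negative example.

**The other variables.** For each grid, row $i$ and column $s$, a *grid variable* covers the union of that row and column, and nothing in the other grid. We call it positive or negative according to its grid. Its action on the payload depends only on its column, as in the table. For some columns, each such variable has two versions, $b=0,1$. Here $j$ ranges over $[J]$, and $Q=\lceil 11J/2+g\rceil$.

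| Grid | Columns | Payload covered |
|---|---|---|
| positive | $1,\dots,J$ | everything |
| positive | $J+1,\dots,2J$ | all memory cells |
| positive | $2J+2j-1$, version $b$ (*read*) | memory cell $(j,b)$; passengers with $\xi_{j,b}=1$ |
| positive | $2J+2j$, version $b$ (*undo*) | all memory cells; passengers with $\xi_{j,b}=0$ |
| positive | $4J+1,\dots,8J$ | all passengers |
| negative | $j$, version $b$ (*write*) | memory cell $(j,b)$; passengers with $\xi_{j,b}=0$ |
| negative | $J+1,\dots,J+Q$ | all passengers |
| either | all later columns | nothing |

There are at most $k+4LT\le T^2$ variables in total.

Every grid cell has expected sample size $\Omega(T^6)$. By Chernoff bounds, the following hold with probability $1-o(1)$ as $T\to\infty$.

* Every grid cell has its expected size up to a factor $1\pm T^{-2}$. In each such cell, every relevant variable has its expected frequency up to an additive $T^{-2}$.
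* Every memory cell has size $(1\pm\zeta)T$.
* The number $M'$ of sampled passengers lies in $[M/2,2M]$.

Fix any outcome with these properties, leaving the passengers' bits random.

Call a round *light* if the payload has share at most $T^{-5}$ at its start. A round is positive or negative according to the grid variable it selects. Let $\beta_t$ be the absolute difference between the two leaf values in round $t$.

**Lemma 1.** Suppose that rounds $1,\dots,t$ are light, where $t\le T$. In each of them the following hold.

(a) Every row has share $\Theta(1/L)$, and every column has share $\Theta(1/T)$.

(b) A grid variable is selected. Its column is the first unused column of its grid. Its row has at least $1-O(1/T)$ times the weight of the heaviest row of that grid.

(c) The uncovered leaf receives the value $O(1/L)$. The covered leaf receives $\pm A+O(1/L)$, with the sign of the grid.

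**Proof.** We use induction. In all earlier rounds we may assume (b) and $\beta\in[A/2,2A]$. Up to a factor common to all examples of a label, a round multiplies the covered cells of its grid by $e^{-\beta}$ and changes no other grid cell.

Let $\rho_i$ be the product of these factors over the past uses of row $i$. Each column has been used at most once, so the row weights are proportional to the $\rho_i$ up to constant factors. Hence a row was selected only when $\rho_i=\Omega(\max_{i'}\rho_{i'})$. Since this maximum never increases, all the $\rho_i$ of a grid remain within a constant factor of each other. This proves (a).

Let $U,V$ be the total positive and negative weights, and put $d_t=\ln(U/V)$. Initially $d_1=O(T^{-2})$. Suppose that a positive round covers share $p_t=O(1/L)$. Its covered leaf has no negative example and receives $A$. Its other leaf receives

$$a_t=\varphi\Big(\frac{d_t+\ln(1-p_t)}2\Big)=\frac\nu2(d_t-p_t)+O(d_t^2+L^{-2}).\tag{2}$$

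Consequently,

$$\begin{aligned}d_{t+1}&=d_t-2a_t+\ln(1-p_t+p_t\lambda e^{a_t})\\&=(1-\nu)d_t+(\nu-1+\lambda)p_t+O(d_t^2+L^{-2}).\end{aligned}\tag{3}$$

A negative round is symmetric, except that its covered leaf may contain positive weight up to $T^{-5}$. That leaf receives $-A+O(\sqrt{LT^{-5}})=-A+O(1/L)$. In both cases $|d_{t+1}|\le(1-\nu)|d_t|+O(d_t^2+1/L)$. Thus $d_t=O(1/L)$ throughout, and (c) will follow from (b).

The algorithm maximizes the *gain*

$$\psi(U,V)-\psi(pU,qV)-\psi((1-p)U,(1-q)V),$$

where $p$ and $q$ are the positive and negative shares covered. The payload affects the gain of a grid variable by $O(T^{-5/2})$. Apart from that, the gain is a function of the covered grid share $z$, which vanishes at 0 and has derivative $1/2+O(1/L)$. So a grid variable has gain

$$\frac z2\,(1+O(1/L))=\Theta(1/L).\tag{4}$$

A relevant variable has $p=r/k+O(T^{-2})$ and $q=(r-1)/k+O(T^{-2})$. If $r=1$, then $q=0$ and its gain is $O(1/k)$. If $r\ge2$, the label proportions in both leaves are bounded away from 0 and 1. A second-order expansion of $z\mapsto\psi(z,1-z)$ at $U$ then bounds its gain by

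$$O\Big(\frac{(p-q)^2}{p}+\frac{(p-q)^2}{1-p}\Big)=O(1/K).$$

Since $1/K\le\zeta/L$, no relevant variable is selected.

For a fixed column and version, the gain strictly increases with the covered grid weight, by the monotonicity of the derivatives of $\psi$. A column meets only an $O(1/T)$ fraction of any row. This gives the claim about rows.

Finally, fix the row. Outside it, an unused column $s$ has share $(1-\zeta s/T)(1+O(T^{-2}))X$, where $X=\Theta(1/T)$ does not depend on $s$. A used column has share at most $(e^{-A/2}+O(1/L))X$ there. The first unused column therefore leads all others by $\Omega(\zeta/T^2)$, which exceeds the effect of the payload. □

Each grid thus executes its instructions in order. We next show that the positive grid goes first and later hands control to the negative grid.

**Lemma 2.** Under the assumption of Lemma 1, rounds $1,\dots,\min\{t,8J\}$ are positive, and at most $\tau T+O(L)$ of the first $t$ rounds are positive.

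**Proof.** Suppose that $\sigma$ positive rounds have occurred, of which $N_i$ used row $i$. The $\rho_i$ are comparable, so $N_i=O(T/L)$. By Lemma 1(c),

$$\rho_i=\lambda^{N_i}e^{O(T/L^2)}=\lambda^{N_i}(1+O(\zeta)).$$

In particular, the $N_i$ differ by $O(1)$. Up to a common factor and individual factors $1+O(\zeta)$, the weight of row $i$ is

$$\theta\lambda^{N_i}\ \text{ if it is blank},\qquad \Big(1-(1-\lambda)\frac\sigma T\Big)\lambda^{N_i}\ \text{ if it is ruled}.$$

If $\sigma\le8J$, the factor in parentheses is $1+O(\zeta)$. The ruled rows then have weights close to even powers of $\theta$, and the blank rows have weights close to odd powers. So half of the rows weigh at most $\theta+O(\zeta)$ times as much as the heaviest row, whose share is therefore at least

$$\frac{2-O(\zeta)}{(1+\theta)L}.$$

While the negative grid is untouched, its variables cover share $(1+O(\zeta))/L'$. Since $(3+\theta)/4>(1+\theta)/2$, equation (4) shows that the next round is positive.

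If $\tau T\le\sigma\le\tau T+O(L)$, the factor in parentheses is $\theta(1+O(\zeta))$. By Lemma 1(b), each positive round then uses a row with minimal $N_i$. After $O(L)$ such rounds all the $N_i$ are equal, and every positive variable covers share $(1+O(\zeta))/L$. Some negative row always has share at least $1/L'$, and $(3+\theta)/4<1$. Negative rounds do not change the relative weights in the positive grid, so no further round is positive. □

**Lemma 3.** If the first $8J$ rounds are light, then $\sum_{t<8J}|\beta_{t+1}-\beta_t|=O(\zeta)$.

**Proof.** In these rounds, $p_t$ is the largest share covered by any positive variable. Round $t$ increases no share by more than a factor $1/(1-p_t)$, so $p_{t+1}\le p_t+O(L^{-2})$. Since $0\le p_t=O(1/L)$, the total variation of the sequence $(p_t)$ is $O(T/L^2+1/L)=O(\zeta)$.

Take consecutive differences in (3) and sum them. As $\nu>0$, the total variation of $(d_t)$ is also $O(\zeta)$. The claim follows from (2), because $\beta_t=A-a_t$. □

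**Proof of Theorem 2.** Define the *level* of a point as the number of selected positive variables covering it minus the number of selected negative variables covering it. While the rounds are light, Lemma 1(c) gives, for every point whether sampled or not,

$$F_t(x)=A\cdot\mathrm{level}(x)+O(T/L).\tag{5}$$

Grid examples have level $O(T/L)=o(g)$ in absolute value. Hence, if every sampled payload example has level at least $g$, each is lighter than every grid example. The payload then has share $O(T^2/m)=O(T^{-6})$, and the next round is light.

The first $J$ positive instructions cover the entire payload, so they do not increase its share. Afterwards its levels are at least $J\ge g$. By induction and Lemma 2, the first $8J$ rounds are light and execute positive columns $1,\dots,8J$, whatever the passengers' bits are.

*Reading.* Let $b_j$ be the version selected in the $j$th read round. Call $j$ *typical* if each of the four values of $(\xi_{j,0},\xi_{j,1})$ occurs on a $1/4\pm\zeta$ fraction of the sampled passengers. With probability $1-o(1)$, every $j$ is typical.

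As long as all earlier indices are typical, we claim that before read round $j$ all passengers have the same level, and their weights agree up to a factor $1+O(\zeta)$. Assume this, and suppose that $j$ is typical. In units of the passengers' total weight before the read round, version $b_j$ of the undo instruction covers $1/2+O(\zeta)$. The other version covers $(1+\lambda)/4+O(\zeta)$. Both cover all memory cells, so version $b_j$ is selected. Each passenger is thus covered in exactly one of the two rounds. Lemma 3 bounds the accumulated differences between the log-weights by $O(\zeta)$, which proves the claim.

In these rounds, the memory cells are at least $J-1$ levels above the passengers. By (5), their total weight is $o(1)$ times that of one passenger. So $b_j$ selects the heavier of the two random sets $\{\xi_{j,0}=1\}$ and $\{\xi_{j,1}=1\}$, up to a negligible offset. The weights and the offset depend only on bits with smaller index, because the earlier rounds were choices among variables of earlier columns. Lemma A in the Appendix gives, for every sampled passenger $x$,

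$$\Pr\big[\xi_{j,b_j}(x)=1\ \big|\ \text{bits with smaller index}\big]\ \ge\ \frac12+\frac1{64\sqrt{2M}}\ =\ \frac12+\frac{4g}J.$$

Put $S(x)=\sum_j\xi_{j,b_j}(x)$. Apply the Azuma–Hoeffding inequality, stopping after the first atypical index. A downward deviation of $g$ has probability at most $e^{-2g^2/J}=J^{-2}$. Thus, with probability $1-o(1)$, all indices are typical and

$$S(x)\ge J/2+3g\quad\text{for every sampled passenger }x.\tag{6}$$

*Writing.* After round $8J$, all passengers have level $6J$. Memory cell $(j,b_j)$ has level $3J+1$, and its partner has level $3J$. Later positive rounds do not touch the payload.

During the write instructions the passengers have level at least $5J$, so their total weight is negligible compared with that of any memory cell. Before write instruction $j$, the cells $(j,0)$ and $(j,1)$ have been treated identically except in read round $j$. Hence cell $(j,b_j)$ is lighter than its partner by a factor $\lambda+O(\zeta)$. For a fixed row and column, the gain of a negative variable strictly decreases with the positive weight it covers. Therefore version $b_j$ is selected.

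After the write instructions and the next $Q$ negative instructions, every passenger, sampled or not, has level

$$5J+S(x)-Q\ \in\ \big[S(x)-J/2-g-1,\ \ S(x)-J/2-g\big].$$

By (6), the level of a sampled passenger never falls below $g$. The same holds for the memory cells. By induction, all $T$ rounds are light. Lemma 2 shows that at least $(1-\tau-O(\zeta))T\ge J+Q$ of them are negative, so the program is completed.

For a fresh passenger, $S(x)$ is binomial with parameters $J$ and $1/2$. With probability at least $1/2$ its level is at most $-g$, and then $F_T(x)<0$ by (5). Its label is positive. Therefore $\mathrm{error}(F_T)\ge M/(2m)$, which is at least $T/(Cm\ln T)$. □

### 3.2 Unbounded Confidences

For InfoBoost, the criterion of a variable equals $2\sqrt{UV}\,B(p,q)$, where

$$B(p,q)=\sqrt{pq}+\sqrt{(1-p)(1-q)}.$$

Thus InfoBoost minimizes $B$. Suppose that $0<q<p<1$. Within each label, the update multiplies the examples on which the variable is wrong by $\sqrt{p(1-q)/(q(1-p))}$ relative to the others. If $q=0$, the update removes the covered positive examples and preserves all other ratios within each label.

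We use the known three-step cycle of AdaBoost [RDS04] as a clock. While it runs, it arranges a few positive examples in a geometric sequence of weights. InfoBoost must then cover them one group at a time.

**Proof of Theorem 3.** Let $\zeta$ be a sufficiently small absolute constant. Put $R=\lfloor cm/\ln m\rfloor$, with $c$ sufficiently small in terms of $\varepsilon$ and $\zeta$, and put $W=\lceil4m/(\varepsilon R)\rceil$.

The label is positive with probability $\varepsilon/2$. A fraction $\zeta$ of the positive mass is divided equally among $R$ *rungs*. Every other example, of either label, is a *clock example* and lies in a cell $(i,s)$ with $i\in\{1,2,3\}$ and $0\le s\le3R$.

* Within each label, the three rows have relative masses $0.19,\ 0.31,\ 0.5$. Column 0 takes a fraction $0.001$ of each row, and the other columns divide the rest equally.
* A positive clock example has color 1 if $s=0$, and otherwise a uniform color in $\{1,2,3\}$.
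* A negative example has an independent uniform *tag* in $[R]\times[W]$.
* On every example, one of the three relevant variables, chosen uniformly and independently, disagrees with the label.

The other variables are as follows.

* $H_{i,s}$, for $s\ge1$, is wrong on the clock examples of row $i$ outside column $s$, and right on all other clock examples. If $i\ne1$, it covers every rung. If $i=1$, it covers rung $l$ exactly when $s\le R+2l$.
* $G_1,G_2,G_3$ cover exactly the positive clock examples of the respective colors.
* $E_{l,Y}$, for $l\in[R]$ and $Y\subseteq[W]$ with $|Y|\ge(1-\varepsilon/2)W$, covers exactly rung $l$ and the negative examples with tags in $\{l\}\times Y$.

There are $O(R2^W)=m^{O_\varepsilon(1)}$ variables.

Classify the examples by label, cell or rung, color and relevant bits. With probability $1-o(1)$, every class has its expected size up to a factor $1\pm\zeta$, and each block $\{l\}\times[W]$ contains the tags of at most $2m/R$ sampled examples. Assume these events. For each $l$, some $E_{l,Y}$ then covers no sampled negative example.

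*Phase 1: only $H$-variables have been selected.* Define the *nominal weight* of a cell or rung as its mass within its label, multiplied by its accumulated update factors. A clock cell receives the same factors in both labels. Relative to cell $(1,0)$, the rungs never gain weight, so they have share $O(\zeta)$. Hence the share of each clock cell, in either label, agrees with its nominal share up to a factor $1+O(\zeta)$.

No example in a row outweighs a column-0 example of the same label. Thus a cell with $s\ge1$ holds an $O(1/R)$ fraction of its row, and each negative example has share $O(1/m)$. It follows that every $E$-variable has $q=O(1/R)$ and $B\ge1-O(\zeta)$. Each relevant variable has $(p,q)=(2/3,1/3)+O(\zeta)$, so $B>0.94$.

We maintain the following invariant on nominal shares: one row has share $0.5\pm0.001$, and the lightest row has share $x\in[0.18,0.2]$. An $H$-variable of the lightest row has

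$$B=2\sqrt{x(1-x)}+O(\zeta)\in[0.768,\,0.801],$$

while those of the other rows have $B>0.9$. Selecting the former gives an update factor $(1-x)/x+O(\zeta)\in[3.9,4.6]$. Up to $O(\zeta)$, its row then has share $1/2$, and the other shares are divided by $2(1-x)$. The former middle row becomes the lightest, with share in $[0.186,0.196]$. So the invariant persists, and the rows are selected cyclically.

Let $z$ be the nominal share of column 0. The variables $G_2$ and $G_3$ have $B\ge\sqrt{2/3}-O(\zeta)>0.81$, and

$$B(G_1)=\sqrt{2(1-z)/3}+O(\zeta).$$

Thus Phase 1 can end only with the selection of $G_1$. It continues if $z\le0.02$, and it ends if $z\ge0.116$.

By convexity, the first $4R$ uses of a row multiply the total weight of its columns $s\ge1$, relative to column 0, by at least $4.6^{-4/3}>0.13$. During that time $z<0.01$. So Phase 1 lasts at least $12R$ rounds.

We now determine which columns are used. Within the lightest row, measure nominal weights in units of a cell with $s\ge1$ that has never been selected. Define the *bonus* of $H_{i,s}$ as the weight of cell $(i,s)$, plus, if $i=1$, half the weight of the rungs it covers. The two partial derivatives of $B$ at $(1-x,x)$ are opposite and bounded away from zero. Hence the selected variable maximizes the bonus up to a factor $1+O(\zeta)$. Selecting it divides everything counted in its bonus by at least $3.9$.

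Let $\Lambda=O(R)$ be half the total weight of the rungs in the units of row 1. It never increases. While $\Lambda\ge1/2$ and some column $s\le R$ of row 1 is unused, a bonus of $1+\Lambda$ is available. The selected variable of row 1 must then cover at least half of the rungs' weight. So $\Lambda<1/2$ after $O(\ln R)$ uses of row 1. From then on, a used column has bonus less than $1/3.9+1/2<0.8$, and unused columns are preferred. Consequently **every $H_{1,s}$ is selected during Phase 1**.

In row 2, each use selects a nearly heaviest column with $s\ge1$, and reduces the total weight of these columns by a factor $1-\Omega(1/R)$. After $O(R)$ uses, column 0 would hold 90% of the row, forcing $z>0.116$. So Phase 1 ends within $O(R)$ rounds.

*Phase 2: the positive clock examples are removed.* In one of the three rounds before $G_1$ is selected, each row had share at least $0.499$ while $z<0.116$. Its column-0 fraction has since changed by $O(1/R)$, so that fraction is below $0.24$. Removing color 1 therefore multiplies the positive share of each row by a factor in $[0.76,1.32]$.

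Every $H$-variable now has

$$B\ \ge\ B(1-0.76\cdot0.18,\ 0.18)-O(\zeta)\ >\ 0.72.$$

The relevant variables and the $E$-variables still have $B>0.94$. But $G_2$ and $G_3$ have $B=\sqrt{1/2}+O(\zeta)<0.71$, so one of them is selected. The other then has $B=O(\sqrt\zeta)$, while the preceding lower bounds still hold, so it is selected next.

*Phase 3: the rungs are removed.* Only the rungs now carry positive-label weight. Every $H$-variable covering rung $l$ also covers rung $l+1$, and two further selected $H$-variables cover rung $l+1$. Hence rung $l$ is at least $3.9^2(1-O(\zeta))>15$ times as heavy as rung $l+1$.

The first remaining rung $l$ therefore has share $p\ge14/15$. A variable $E_{l,Y}$ covering no sampled negative example has $B\le\sqrt{1/15}<0.26$. Every other variable is worse:

* An $E_{l,Y}$ with $q>0$ has $B\ge(1-q)\sqrt{1-p}+q\sqrt p>\sqrt{1-p}$, by concavity in $q$.
* The other $E$-variables and the $G$-variables have $B>0.9$.
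* The negative shares have not changed since Phase 1. So the $H$-variables and the relevant variables have $q\in[0.17,0.51]$, and $B\ge\sqrt{0.17}>0.4$ by concavity in $p$.

InfoBoost thus selects one $E_{l,Y}$ for each $l=1,\dots,R$, gives its covered leaf the value $+\infty$, and stops. These leaves contain at least a $1-\varepsilon/2$ fraction of the negative mass. The error is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$, and the number of rounds is $O(R)$. □

Taking $T=\lfloor K^2/C\rfloor$ in Theorem 2 and comparing with Theorem 1 gives our final statement.

**Corollary 4.** Fix a bounded rule, let $K$ be sufficiently large, and let $n\ge K^4$ and $m\ge K^{16}$ be polynomial in $K$. Over all $r$-of-$k$ targets, distributions and $T\ge CK\ln m$, the worst-case error at constant confidence is $K^2/m$, up to factors polylogarithmic in $K$. For the majority of $k$ variables this is $\tilde\Theta(k^4/m)$, whereas AdaBoost has error $\tilde O(k^2/m)$ at all times after $O(k^2\log m)$ rounds.

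The last assertion uses AdaBoost's margin guarantee [SFBL98] and Lemma B.

## 4 Concluding Remarks

One-sided hypotheses make confidence-rated boosting converge quickly, but they also allow it to take a large step for a small gain. In the proof of Theorem 2, the hypothesis has $T$ distinct variables with coefficients of constant size, while its value on the grids is $O(T/K)$. Its normalized margin is therefore $O(1/K)$. For majority functions this is of the order of the square of the optimal margin, for every fixed learning rate. In contrast, selecting hypotheses by their correlation with the label gives nearly optimal margins when the learning rate is small [Tel13].

Early stopping avoids the problem. After $\Theta(K\log m)$ rounds the error is $\tilde O(K/m)$, and Theorem 2 shows that continuing can cost a factor of nearly $K$.

Our distributions are worst-case constructions, and several questions remain. Theorem 2 assumes $m\ge T^8$, so it does not give constant error at $m\approx K^2$. It also does not determine the error as $T\to\infty$. Finally, it does not cover the additive smoothing of [SS99] or the logistic loss, where the value of a one-label leaf depends on its examples.

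## Appendix

**Lemma A.** Let $w_1,\dots,w_N\in[1,2]$ and $|\eta|\le1/2$, and let the $\xi_b(i)$ be independent fair bits. Let $b^*=0$ if $\eta+\sum_iw_i(\xi_0(i)-\xi_1(i))$ is positive and $b^*=1$ if it is negative, with ties resolved arbitrarily. Then for every $i$,

$$\Pr[\xi_{b^*}(i)=1]\ \ge\ \frac12+\frac1{64\sqrt N}.$$

**Proof.** Put $Z_b=\sum_{l\ne i}w_l\xi_b(l)$ and $Y=Z_0-Z_1+\eta$. Conditioning on the two bits of $i$ shows that the probability is at least

$$\frac14+\frac14\Pr[Y>-w_i]+\frac14\Pr[Y<w_i]=\frac12+\frac14\Pr[|Y|<w_i].$$

The variables $Z_0$ and $Z_1$ are independent and identically distributed, with variance at most $N$. By Chebyshev's inequality, each lies within $2\sqrt N$ of its mean with probability at least $3/4$. Cover this range by at most $9\sqrt N$ disjoint half-open intervals of length $1/2$. By the Cauchy–Schwarz inequality, $Z_0$ and $Z_1$ fall in the same interval with probability at least $1/(16\sqrt N)$. In that event $|Y|<1\le w_i$. □

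**Lemma B** (essentially [SFBL98, Bre99]). Fix $\gamma\in(0,1]$. With probability at least $1-\delta$, the following holds for every affine function $f$ whose coefficients have $\ell_1$ norm at most 1. If $y_if(x_i)\ge\gamma$ for all $i$, then

$$\mathrm{error}(f)=O\Big(\frac{\gamma^{-2}\ln n\ln m+\ln(1/\delta)}m\Big).$$

**Proof.** Let $N=\lceil8\gamma^{-2}\ln(6m)\rceil$. Let $\hat f$ be an average of $N$ independent draws from the signed variables and the constants $0,\pm1$, each with mean $f$. At every point, $|\hat f-f|\ge\gamma/2$ with probability at most $1/(3m)$. So for some outcome $\hat f$, the set where this inequality holds misses the sample and has mass at most $1/m$.

There are at most $(2n+3)^N$ such averages. By a union bound, with probability at least $1-\delta$, each average satisfying $y\hat f>\gamma/2$ on the sample violates this inequality on mass at most $(N\ln(2n+3)+\ln(1/\delta))/m$. Adding the two masses proves the lemma. □

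**Proof of Theorem 1.** For a variable $h$, let $\chi(h)$ be the sum of $(u-v)^2/(u+v)$ over its leaves. Let $\chi$ be the maximum over the relevant variables. Let $z_i$ indicate that the $i$th relevant variable is $+1$, and put $s=\sum_iz_i$. Under the current weights, the Cauchy–Schwarz inequality gives

$$(\mathbb E\,yz_i)^2\le\chi\,\mathbb Ez_i\qquad\text{and}\qquad(\mathbb E\,y)^2\le\chi.$$

Put $\Delta=\mathbb E[y(s-r+1/2)]=\mathbb E|s-r+1/2|\ge1/2$. Then $\mathbb Es\le r+\Delta\le3r\Delta$, so

$$\Delta\le\sqrt{\chi k\,\mathbb Es}+r\sqrt\chi\le\sqrt{\chi K}\,(\sqrt{3\Delta}+1).$$

Hence $\chi\ge1/(25K)$. By (1), the selected variable has $\chi(h)\ge1/(50K)$.

A bounded rule satisfies $c\tanh\ell\le\varphi(\ell)\le\ell$ for $\ell\ge0$ and some $c\in(0,1]$. Consider a leaf with $u\ge v$, and put $\ell=\frac12\ln(u/v)$ and $\rho=\tanh\ell=(u-v)/(u+v)$. The function $a\mapsto ue^{-a}+ve^a$ decreases on $[0,\ell]$. So the leaf's weight after the update, before normalization, is at most

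$$(u+v)(\cosh c\rho-\rho\sinh c\rho)\le(u+v)(1-0.4c\rho^2).$$

The case $u<v$ is symmetric. Each round therefore multiplies $\sum_i\exp(-y_iF(x_i))$ by $1-\Omega(1/K)$.

For $T\ge CK\ln m$, it follows that $y_iF_T(x_i)=\Omega(T/K)$ for all $i$. The coefficients of $F_T$ have $\ell_1$ norm at most $AT$, so Lemma B gives the bound with $K^2$.

Finally, $F_T$ defines a consistent halfspace on at most $T$ variables. Such halfspaces realize $(nm)^{O(T)}$ labelings of any $2m$ points. By [BEHW89], with probability at least $1-\delta2^{-T-1}$, every consistent one has error $O((T\ln(nm)+\ln(1/\delta))/m)$. A union bound over $T$, together with Lemma B at confidence $1-\delta/2$, completes the proof. □
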